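# A Short Proof for Secure Communication with Unreliable Entanglement Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lederman and Pereg established an inner bound on the secrecy capacity region of a quantum wiretap channel whose entanglement assistance may be intercepted. We give a short proof of their bound for arbitrary finite-dimensional channels, under the same requirements of vanishing average error and strong secrecy. Each message is encoded as a position in a list. One estimate on the information available about such a position, used four times, gives both reliability and secrecy through the chain rule. The proof also shows that the term $I(X;EG_2)$ subtracted from the guaranteed rate can be replaced by $I(X;E)$.

## I. Introduction

A noisy channel can keep a message secret without a key. Wyner [4] showed this for classical wiretap channels, and Cai, Winter and Yeung [5] and Devetak [6] showed it for quantum ones. Entanglement between the sender, Alice, and the receiver, Bob, can raise the communication rate, but its distribution may fail. Pereg, Deppe and Boche [3] therefore introduced codes with two messages. Bob always recovers the *guaranteed* message, and he recovers the *excess* message if his share of the entanglement arrives.

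Lederman and Pereg [1] added an eavesdropper, Eve, who may capture that share and must still learn almost nothing about either message. Their main theorem is an achievable rate region. Its proof decomposes the entangled state into conditional type classes and encodes with random Heisenberg–Weyl operators on each class. Reliability comes from two earlier coding theorems, joined by the gentle measurement lemma. Secrecy comes from two uses of the Ahlswede–Winter covering lemma, each with its own typical projectors, followed by entropy continuity. The sequel [2] builds on the same analysis, and we know of no other proof.

Here we prove the theorem by an entropy calculation. The guaranteed message selects a codeword from a list, and the excess message selects an entangled block from a second list, as in position-based coding [7], [8]. We show that the output determines the position in a short list, and carries almost the full mutual information about the position in a long list. The chain rule then combines the two layers, both for Bob and for Eve.

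The argument uses no earlier coding theorem, typical projector, twirling, gentle measurement, operator Chernoff bound or continuity bound. It applies directly to general encoding channels, and its region contains that of [1]. The basic code consumes exponentially many entangled pairs, which the model permits. Subsection VII-B reduces this number to a linear one.

Section II sets up the model, and Section III recalls earlier results and the origin of our tools. Section IV states the results. The inner bound is proved in Section V, with its two lemmas proved in the appendices. Section VI treats degraded channels, and Section VII concludes.

## II. Definitions

### A. Basic Definitions

All alphabets and Hilbert spaces are finite or finite-dimensional, logarithms are to base 2, and set sizes such as $2^{nR}$ are rounded up. We write $H$ and $I$ for the von Neumann entropy and mutual information. For a state $\rho$ and an operator $\sigma\ge0$, let $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$, with value $+\infty$ unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$.

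Besides the chain rule and linear algebra, the achievability proof uses three textbook facts (see [21] for the first two).

* **(F1) Data processing.** Applying a channel to both arguments does not increase $D(\rho\|\sigma)$. In particular, $D(\rho\|\sigma)\ge-\log\operatorname{Tr}\sigma$, and discarding a system does not increase mutual information.
* **(F2) Operator monotonicity of the logarithm.** If $\sigma\le\sigma'$, then $D(\rho\|\sigma)\ge D(\rho\|\sigma')$.
* **(F3) Duality for state discrimination** [18], [19]. For finitely many operators $\theta_j\ge0$,
$$\max_{\text{POVM }\{D_j\}}\sum_j\operatorname{Tr}D_j\theta_j=\min\{\operatorname{Tr}\Lambda:\ \Lambda\ge\theta_j\text{ for all }j\}.$$

### B. Wiretap Channel

A wiretap channel $\mathcal N_{A\to BE}$ is a completely positive trace-preserving map that delivers $B$ to Bob and $E$ to Eve. Its $n$-fold use is $\mathcal N^{\otimes n}$. It is *degraded* if $\operatorname{Tr}_B\circ\,\mathcal N=\mathcal P\circ\operatorname{Tr}_E\circ\,\mathcal N$ for some channel $\mathcal P_{B\to E}$.

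### C. Coding with Unreliable Assistance

**Definition 1** (see [1]). A $(2^{nR},2^{nR'},n)$ code is specified by:

* a pure state $\Psi_{G_AG_B}$, of unrestricted finite dimension;
* encoding channels $\mathcal F^{(m,m')}_{G_A\to A^n}$, for $m\in[1:2^{nR}]$ and $m'\in[1:2^{nR'}]$;
* a POVM on $B^nG_B$ that estimates $(m,m')$, and a POVM on $B^n$ that estimates $m$.

Let the messages $M,M'$ be independent and uniform. Denote the error probabilities of the two POVMs by $P_e$ and $P_e^*$, respectively. A pair $(R,R')$ of nonnegative rates is *achievable* if there are codes for all large $n$ with
$$P_e\to0,\qquad P_e^*\to0,\qquad I(MM';E^nG_B)\to0. \tag{1}$$
The last condition is strong secrecy against an eavesdropper who holds all of Bob's share. The capacity region $\mathcal C_{\text{S-EA*}}(\mathcal N)$ is the closure of the set of achievable pairs.

An *ensemble* consists of a distribution $p_X$, a possibly mixed state $\varphi_{G_2G_1}$, and channels $\mathcal F^{(x)}_{G_1\to A}$. It defines the state
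$$\omega_{XG_2BE}=\sum_xp_X(x)\,|x\rangle\langle x|\otimes\big(\mathrm{id}\otimes\mathcal N\circ\mathcal F^{(x)}\big)(\varphi_{G_2G_1}). \tag{2}$$

## III. Previous Work

### A. Unsecure Communication

Without secrecy, the rates $R<I(X;B)_\omega$ and $R'<I(G_2;B|X)_\omega$ are achievable by superposition coding [3]. We keep its two-layer structure. For the second layer we use position-based coding, due to Anshu, Jain and Warsi [8], in which the message determines which of many entangled states Alice feeds to the channel.

### B. Secure Communication

With $[t]_+=\max(t,0)$ and the union taken over all ensembles, let
$$\mathcal R_{\text{S-EA*}}(\mathcal N)=\bigcup\left\{(R,R'):\ \begin{aligned}0\le R&\le[I(X;B)_\omega-I(X;EG_2)_\omega]_+\\ 0\le R'&\le[I(G_2;B|X)_\omega-I(G_2;E|X)_\omega]_+\end{aligned}\right\}. \tag{3}$$
The main theorem of Lederman and Pereg reads as follows.

**Theorem 1** (see [1, Theorem 6]). *Every finite-dimensional wiretap channel satisfies* $\mathcal C_{\text{S-EA*}}(\mathcal N)\supseteq\mathcal R_{\text{S-EA*}}(\mathcal N)$.

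The construction closest to ours is that of Qi, Sharma and Wilde [7], who followed Wilde [10] in hiding a message by a random choice of position. When $X$ is constant, our code is theirs. Two-layer position-based codes for a public and a private message appear in [11]. These works treat reliability by hypothesis testing, and secrecy separately by the convex-split lemma of Anshu, Devabathini and Jain [9]. Both tools have since been refined [12], [13].

Our estimates also have precedents. Inequality (17) below comes from the proof of the convex-split lemma [9]. Lemma 4(b) is a relative-entropy form of that lemma, and its proof by pinching follows Hayashi [14] and Li and Yao [15]. A sharper bound is given in [16]. Lemma 4(a) is an entropic form of position-based decoding. Lemma 5 is the known bound $H_{\min}\le H$, combined with the operational meaning of min-entropy [19]. Expressing the leakage as a difference of mutual informations goes back to Wyner [4], and our randomization rates parallel those for multiple-access wiretap channels [20].

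The contribution here is to derive the whole two-layer theorem from (17) and the chain rule, and to obtain the smaller penalty $I(X;E)$ in doing so.

## IV. Results

### A. Inner Bound

Again taking the union over all ensembles, define
$$\mathcal R^+(\mathcal N)=\bigcup\left\{(R,R'):\ \begin{aligned}0\le R&\le[I(X;B)_\omega-I(X;E)_\omega]_+\\ 0\le R'&\le[I(G_2;B|X)_\omega-I(G_2;E|X)_\omega]_+\end{aligned}\right\}. \tag{4}$$

**Theorem 2.** *Every finite-dimensional wiretap channel satisfies*
$$\mathcal C_{\text{S-EA*}}(\mathcal N)\supseteq\mathcal R^+(\mathcal N)\supseteq\mathcal R_{\text{S-EA*}}(\mathcal N).$$
*In particular, Theorem 1 holds.*

The second inclusion follows from $I(X;E)_\omega\le I(X;EG_2)_\omega$. Section V proves the first.

*Remark 1.* For a fixed ensemble, the penalties on the guaranteed rate in (3) and (4) differ by $I(X;G_2|E)_\omega$. We do not claim that the two unions differ for any particular channel.

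### B. Regularized Capacity Formula

The second result of [1] follows as well, and can be stated with either region.

**Theorem 3** (cf. [1, Theorem 7]). *If $\mathcal N$ is finite-dimensional and degraded, then*
$$\mathcal C_{\text{S-EA*}}(\mathcal N)=\overline{\bigcup_{n\ge1}\tfrac1n\mathcal R_{\text{S-EA*}}(\mathcal N^{\otimes n})}=\overline{\bigcup_{n\ge1}\tfrac1n\mathcal R^+(\mathcal N^{\otimes n})},$$
*where the bar denotes closure.*

The converse argument is that of [1]. We include it in Section VI for completeness.

## V. Proof of Theorem 2

The proof rests on the following lemma, which is proved in Appendix A.

**Lemma 4.** *Let $\omega_{SY}$ be a state, and let $L=L_n$ be positive integers with $\frac1n\log L\to r$. Let $\mathbf S=(S^n(1),\dots,S^n(L))$ be a list of systems, and let $J$ be uniform on $[1:L]$. Suppose that, given $J=j$, the state of $\mathbf SY^n$ is*
$$\tau^j=\omega^{\otimes n}_{S^n(j)Y^n}\otimes\bigotimes_{i\ne j}\omega^{\otimes n}_{S^n(i)}. \tag{5}$$
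*Then, as $n\to\infty$:*

*(a) if $r<I(S;Y)_\omega$, then $H(J|\mathbf SY^n)\to0$;*

*(b) if $r>I(S;Y)_\omega$, then $I(J;\mathbf SY^n)\ge nI(S;Y)_\omega-o(1)$.*

The decoders are supplied by a second lemma, proved in Appendix B.

**Lemma 5.** *If $J$ is classical and $Y$ is quantum, then some POVM on $Y$ recovers $J$ with error probability at most $H(J|Y)$.*

### A. Notation

Fix an ensemble and write $G=G_2$. We may take $\varphi$ pure, by adding to $G_1$ a purifying system that every $\mathcal F^{(x)}$ discards. The encoding does not act on $G$, so $\omega_{XG}=\omega_X\otimes\omega_G$. Hence the four quantities in (4) are
$$\begin{aligned}I_B&=I(X;B)_\omega,&\qquad I_B'&=I(G;XB)_\omega=I(G;B|X)_\omega,\\ I_E&=I(X;E)_\omega,&I_E'&=I(G;XE)_\omega=I(G;E|X)_\omega.\end{aligned}$$

Assume for now that $I_B>I_E$ and $I_B'>I_E'$. The other cases are handled in Subsection V-E. Since the capacity region is closed, it suffices to achieve every pair with $0\le R<I_B-I_E$ and $0\le R'<I_B'-I_E'$. Choose $R_0$ and $R_0'$ such that
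$$I_E<R_0<I_B-R,\qquad I_E'<R_0'<I_B'-R'. \tag{6}$$

### B. Code Construction

Alice privately draws $K\in[1:2^{nR_0}]$ and $K'\in[1:2^{nR_0'}]$, uniformly and independently of everything else. Put $J=(M,K)$ and $J'=(M',K')$.

*1) The two lists.* The codebook $\mathbf X$ contains one codeword $X^n(j)$ for each value $j$ of $J$, with all letters drawn independently from $p_X$. We keep $\mathbf X$ as a classical register, known to all parties, and fix its value at the end. The state $\Psi$ contains one block $\varphi^{\otimes n}$ for each value $j'$ of $J'$. Thus $G_B$ is the list $\mathbf G=(G^n(j'))_{j'}$.

*2) Encoding.* Given $(j,j')$ and $X^n(j)=x^n$, Alice applies $\mathcal F^{(x_1)}\otimes\dots\otimes\mathcal F^{(x_n)}$ to her half of block $j'$. She transmits the result and discards her other halves.

Conditioned on $(J,J')=(j,j')$, the state of $\mathbf X\mathbf GB^nE^n$ is therefore
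$$\rho^{j,j'}=\omega^{\otimes n}_{X^n(j)G^n(j')B^nE^n}\otimes\bigotimes_{i\ne j}\omega^{\otimes n}_{X^n(i)}\otimes\bigotimes_{i'\ne j'}\omega^{\otimes n}_{G^n(i')}. \tag{7}$$
We apply Lemma 4 to four marginals of (7). Where we fix some indices first, the marginal depends on their values only through a relabeling of systems. The error terms are thus the same for all such values.

### C. Error Analysis

The marginal of (7) on $\mathbf XB^n$ does not depend on $j'$. It has the form (5), with $(S,Y)=(X,B)$, position $J$, and list rate $R+R_0<I_B$. By Lemma 4(a),
$$H(J|\mathbf XB^n)\to0. \tag{8}$$

Next, fix $J=j$ and keep only $\mathbf G$ and $X^n(j)B^n$. This marginal has the form (5), with $(S,Y)=(G,XB)$, position $J'$, and list rate $R'+R_0'<I_B'$. Restoring the other codewords cannot increase the conditional entropy, so Lemma 4(a) gives
$$H(J'|J\mathbf X\mathbf GB^n)\to0. \tag{9}$$
By the chain rule and (F1),
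$$H(JJ'|\mathbf X\mathbf GB^n)\le H(J|\mathbf XB^n)+H(J'|J\mathbf X\mathbf GB^n)\to0. \tag{10}$$

### D. Secrecy Analysis

Let $W=\mathbf X\mathbf GE^n$ be everything Eve holds after an interception. We show that her information about $K$ and $K'$ accounts for all but $o(1)$ of her information about $(J,J')$.

*1) Guaranteed layer.* Fix $(M,M')=(m,m')$, and keep only the sublist $(X^n(m,k))_k$ and $E^n$. This marginal does not depend on $k'$. It has the form (5), with $(S,Y)=(X,E)$, position $K$, and list rate $R_0>I_E$. By Lemma 4(b) and (F1),
$$I(K;W|MM')\ge nI_E-o(1). \tag{11}$$

*2) Excess layer.* Fix $(J,M')=(j,m')$, and keep only the sublist $(G^n(m',k'))_{k'}$ and $X^n(j)E^n$. This marginal has the form (5), with $(S,Y)=(G,XE)$, position $K'$, and list rate $R_0'>I_E'$. In the same way,
$$I(K';W|MM'K)\ge nI_E'-o(1). \tag{12}$$

*3) Total leakage.* Let $\theta_W$ be the product state that assigns $\omega_X^{\otimes n}$ to each codeword, $\omega_G^{\otimes n}$ to each block of $\mathbf G$, and $\omega_E^{\otimes n}$ to $E^n$. By (7), for every $(j,j')$,
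$$D(\rho_W^{j,j'}\|\theta_W)=n\big[H(X)+H(G)+H(E)-H(XGE)\big]_\omega=n(I_E+I_E').$$
Denoting the average state by $\rho_W$, we obtain
$$I(JJ';W)=\mathbb E\,D(\rho_W^{J,J'}\|\theta_W)-D(\rho_W\|\theta_W)\le n(I_E+I_E'). \tag{13}$$
The terms of order $n$ in (11)–(13) now cancel in the chain rule:
$$I(MM';W)=I(JJ';W)-I(K;W|MM')-I(K';W|MM'K)\le o(1). \tag{14}$$

*4) Deterministic codebook.* The codebook is independent of $(J,J')$, so $I(MM';W)=I(MM';\mathbf GE^n|\mathbf X)$. Thus the left-hand sides of (8), (10) and (14) are averages over the value of $\mathbf X$. Call their sum $\eta_n$, so that $\eta_n\to0$. For at least one fixed codebook,
$$H(J|B^n)+H(JJ'|\mathbf GB^n)+I(MM';\mathbf GE^n)\le\eta_n, \tag{15}$$
and each of the three terms is nonnegative.

Fix this codebook, and let $\mathcal F^{(m,m')}$ be Alice's operation averaged over $k$ and $k'$. Lemma 5 provides a POVM on $B^n$ for $J$ and a POVM on $\mathbf GB^n$ for $(J,J')$. Bob drops the estimates of $K$ and $K'$. The resulting code satisfies
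$$P_e^*+P_e+I(MM';E^nG_B)\le\eta_n, \tag{16}$$
which gives (1).

### E. The Remaining Cases

Suppose that $I_B\le I_E$ and $I_B'>I_E'$, so that only $R=0$ is required. The difference $I_B'-I_E'$ is an average over $x$. We can therefore replace $p_X$ by a point mass without decreasing it, and then $I_E=0$. Take $J$ constant. Now (8) and (11) are trivial, and the rest of the proof is unchanged.

Suppose that $I_B>I_E$ and $I_B'\le I_E'$, so that only $R'=0$ is required. Trace $G$ out of $\varphi$, replace it by a one-dimensional system, and purify within $G_1$. This preserves $I_B$ and $I_E$ and makes $I_E'=0$. Take $J'$ constant. Now (9) and (12) are trivial, and the rest is again unchanged.

If neither difference is positive, the ensemble contributes only the pair $(0,0)$, which is achievable. ∎

## VI. Proof of Theorem 3

Apply Theorem 2 to $\mathcal N^{\otimes n}$, filling any leftover channel uses with a fixed input. This shows that the capacity region contains the second closed union in Theorem 3, which contains the first. It remains to place every achievable pair in the first.

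Take a code with both error probabilities at most $\epsilon<1$ and leakage at most $\delta$. Define an ensemble for $\mathcal N^{\otimes n}$ by $X=M$, $G_2=(G_B,M')$ and $G_1=(G_A,\bar M')$, where $\bar M'$ is a classical copy of $M'$. The channel $\mathcal F^{(m)}$ reads $m'$ from $\bar M'$ and applies $\mathcal F^{(m,m')}$ to $G_A$.

Since the messages are independent, $I(X;E^nG_2)=I(M;E^nG_B|M')\le\delta$. Fano's inequality and data processing then give
$$I(X;B^n)-I(X;E^nG_2)\ge(1-\epsilon)nR-1-\delta.$$

Degradedness implies $I(G_B;B^n|M)\ge I(G_B;E^n|M)$. Using the chain rule, the independence of $G_B$ from the messages, and Fano's inequality, in this order,
$$\begin{aligned}I(G_2;B^n|X)-I(G_2;E^n|X)&\ge I(M';B^n|G_BM)-I(M';E^n|G_BM)\\&=I(M';B^nG_B|M)-I(M';E^nG_B|M)\\&\ge(1-\epsilon)nR'-1-\delta.\end{aligned}$$
Divide both bounds by $n$, and let $n\to\infty$ and $\epsilon,\delta\to0$. ∎

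## VII. Summary and Discussion

We obtained the inner bound of [1] from four applications of one lemma. Since all intermediate statements concern entropies, the layers combine by addition: (10) replaces sequential decoding, and (14) gives strong secrecy directly. We close with three observations.

### A. Entanglement With Eve

The scheme in [1] randomizes at the total rate
$$I(X;EG_2)_\omega+I(G_2;E|X)_\omega=I_E+I_E'+I(X;G_2|E)_\omega.$$
By (13), Eve's information in our code has rate at most $I_E+I_E'$. The correlation $I(X;G_2|E)_\omega$ is already paid for in the excess layer, because $I_E'=I(G_2;E)_\omega+I(X;G_2|E)_\omega$. This is why $G_2$ can be dropped from the bound on the guaranteed rate.

### B. Entanglement Consumption

The same region can be approached with a number of entangled pairs that is linear in the blocklength. Fix a code of length $\ell$ satisfying (15), and rename its messages $U$ and $V$. Put $B_1=B^\ell$, $B_2=\mathbf GB^\ell$ and $E_1=\mathbf GE^\ell$. Then
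$$H(U|B_1)+H(V|UB_2)+I(UV;E_1)\le\eta_\ell.$$

Run its encoder $t$ times, each time with a fresh copy of its entangled state. Take the inputs $U^t(j)$ and $V^t(j')$ from two independent, uniformly random codebooks. The joint state has the form (7), with $(U,V)$ in the role of $(X,G)$ and $t$ in the role of $n$.

The analysis of Section V now applies with output $B_1$ in (8), output $B_2$ (which contains $B_1$) in (9), and output $E_1$ in (11)–(14). Both lists are classical, and the averaging step fixes both. A message of rate zero is given a constant index, as in Subsection V-E. Per use of the inner code, we can thus approach the rates
$$I(U;B_1)-I(U;E_1)\ge\ell R-\eta_\ell,\qquad I(V;UB_2)-I(V;UE_1)\ge\ell R'-\eta_\ell.$$
The new code consumes $t$ copies of one fixed state in $t\ell$ channel uses. Its rate loss $\eta_\ell/\ell$ is arbitrarily small for large $\ell$.

### C. Maximal Error and Semantic Security

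The code of Section V also yields the stronger criteria of [2] for the interception model. Permuting the labels $m'$ of the blocks of $\mathbf G$ permutes the output states in the same way. Hence neither the unassisted error nor $D(\rho^{m,m'}_{\mathbf GE^n}\|\rho_{\mathbf GE^n})$ depends on $m'$. The same holds for the assisted error once Bob averages his POVM over these permutations.

By (16), the sum of these three quantities has mean at most $\eta_n$ over $m$. Keep the better half of the values of $m$, at a cost of one bit. The sum is then at most $2\eta_n$ for every remaining pair $(m,m')$. Both maximal error probabilities therefore vanish, and by Pinsker's inequality each of Eve's states is within trace distance $\sqrt{\eta_n}$ of one fixed state.

## Appendix A: Proof of Lemma 4

Restrict $S$ and $Y$ to the supports of their marginals, so that $\pi=\omega_S\otimes\omega_Y$ is invertible. Write $\omega=\omega_{SY}$, $\rho=\omega^{\otimes n}$, $\sigma=\pi^{\otimes n}$ and $I_0=I(S;Y)_\omega=D(\omega\|\pi)$.

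*Reduction to one position.* Let $\bar\tau=\frac1L\sum_j\tau^j$. On $S^n(j)Y^n$, the marginal of $\tau^j$ is $\rho$, and that of $\bar\tau$ is $\frac1L\rho+\frac{L-1}L\sigma$. By (F1) and (F2),
$$I(J;\mathbf SY^n)=\frac1L\sum_jD(\tau^j\|\bar\tau)\ge D\Big(\rho\,\Big\|\,\frac\rho L+\sigma\Big). \tag{17}$$

*Pinching.* Let $\Pi_1,\dots,\Pi_v$ project onto the eigenspaces of $\sigma$. As $\sigma$ is a tensor power, $v\le(n+1)^{\dim SY}$. The state $\hat\rho=\sum_i\Pi_i\rho\Pi_i$ satisfies
$$\rho\le v\hat\rho,\qquad\operatorname{Tr}\hat\rho^{\,\alpha}\le v\operatorname{Tr}\rho^\alpha\quad(\alpha>0). \tag{18}$$
The first bound is Hayashi's pinching inequality [17], which amounts to $\|\sum_i\rho^{1/2}\Pi_i\psi\|^2\le v\sum_i\|\rho^{1/2}\Pi_i\psi\|^2$ for all vectors $\psi$. The second holds because, by the min–max principle, the ordered eigenvalues of each block $\Pi_i\rho\Pi_i$ are at most those of $\rho$.

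Choose a common orthonormal eigenbasis $\{|z\rangle\}$ of $\hat\rho$ and $\sigma$, with eigenvalues $p_z$ and $q_z$, respectively. Each $|z\rangle$ lies in the range of one $\Pi_i$, so $\langle z|\rho|z\rangle=p_z$. All sums below run over $z$ with $p_z>0$.

For $|s|<\frac12$, put $Q_s=\sum_zp_z(p_z/q_z)^s$. By Cauchy–Schwarz and (18),
$$Q_s^2\le\Big(\sum_zp_z^{1+2s}\Big)\Big(\sum_zp_zq_z^{-2s}\Big)\le v\,\big(\operatorname{Tr}\omega^{1+2s}\cdot\operatorname{Tr}\omega\pi^{-2s}\big)^n.$$
The logarithm of the last bracket is smooth in $s$. At $s=0$ it vanishes and has derivative $2\operatorname{Tr}\omega(\log\omega-\log\pi)=2I_0$. Hence
$$Q_s\le\sqrt v\;2^{n(sI_0+O(s^2))}\qquad(s\to0), \tag{19}$$
where the implied constant depends only on $\omega$.

*The two cases.* Let $0<s<\frac12$. For $x\ge0$ we have $s\ln(1+x)\le\ln(1+x^s)\le x^s$.

For (a), measure in the basis $\{|z\rangle\}$. By (F1), the right-hand side of (17) is at least $\sum_zp_z\log\frac{p_z}{p_z/L+q_z}$. Since $H(J)=\log L$,
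$$H(J|\mathbf SY^n)\le\sum_zp_z\log\Big(1+\frac{Lq_z}{p_z}\Big)\le\frac{L^sQ_{-s}}{s\ln2}. \tag{20}$$

For (b), use $\rho\le v\hat\rho$. By (F2), the right-hand side of (17) is at least $D(\rho\|v\hat\rho/L+\sigma)$. Since $D(\rho\|\sigma)=nI_0$,
$$\begin{aligned}nI_0-I(J;\mathbf SY^n)&\le\operatorname{Tr}\rho\big[\log(v\hat\rho/L+\sigma)-\log\sigma\big]\\&=\sum_zp_z\log\Big(1+\frac{vp_z}{Lq_z}\Big)\le\frac{(v/L)^sQ_s}{s\ln2}.\end{aligned} \tag{21}$$

Recall that $v$ is polynomial in $n$. By (19), the bound in (20) when $r<I_0$, and the bound in (21) when $r>I_0$, are each at most
$$2^{-n\left(s|r-I_0|-O(s^2)-o(1)\right)}.$$
This tends to zero for a sufficiently small fixed $s>0$. ∎

## Appendix B: Proof of Lemma 5

Write the state as $\theta_{JY}=\sum_j|j\rangle\langle j|\otimes\theta_j$, and let $P$ be the optimal success probability. By (F3), there is an operator $\Lambda$ with $\operatorname{Tr}\Lambda=P$ and $\theta_{JY}\le\mathbb 1\otimes\Lambda$. By (F2) and then (F1),
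$$0\ge D(\theta_{JY}\|\mathbb 1\otimes\Lambda)=-H(J|Y)+D(\theta_Y\|\Lambda)\ge-H(J|Y)-\log P.$$
Therefore $1-P\le-\log P\le H(J|Y)$. ∎
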